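# The Smallest Datasets That No Single-Layer Network Can Provably Classify

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirman, Baader and Vechev showed that $O(\alpha^{-1})$ points at mutual distance at least $2$ can prevent interval analysis from certifying any one-hidden-layer ReLU network at radius $\alpha$, provided the network must output the labels exactly. We study how far this limit can be strengthened.

We drop the requirement of exact outputs and give a formula for the best provable radius of every dataset. It shows that the smallest unprovable dataset has between $1/\alpha+1$ and $4.5/\alpha+2$ points in every dimension $d\ge2$, and that none exists on the line. We then construct planar datasets that defeat every activation function, even under the optimal single-neuron convex relaxation. In the plane, the smallest such datasets have $\alpha^{-4}$ points for interval analysis and $\alpha^{-8}$ points for the convex relaxation, up to constants and a factor $\log^2(1/\alpha)$.

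## 1 Introduction

A robust network is useful in a safety argument only if a verifier can prove that it is robust. Consider labelled points at mutual $\ell_\infty$-distance at least $2$, and a radius $\alpha<1$. By universal approximation, some network with one hidden layer classifies the whole $\alpha$-box around every point correctly. With more layers, one can also make interval analysis prove this [BMV20, WAPJ22].

For one hidden layer, Mirman, Baader and Vechev [MBV21, Theorem 4.6] found an obstacle. Take $\lceil2/\alpha\rceil+5$ points spaced by $2$ on a line, with alternating labels. No ReLU network of any width both equals the labels at these points and is certified by interval analysis. Their theorem covers one activation and one analysis, and it depends on the exact outputs. It also leaves open whether far fewer points would suffice in higher dimension. We therefore ask:

> *How many points does it take to make every single-layer network unprovable?*

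We use the usual notion of certified classification, in which only the sign of the output matters. An unprovable dataset in this sense is also unprovable in the sense of [MBV21].

**Main contributions.**

- **Exact provable radius (Theorem 4.2).** For ReLU networks under interval analysis, the supremum of the provable radii is half the least Hausdorff distance between the convex hulls of two oppositely labelled subsets.
- **Dimension-free ReLU limit (Theorem 4.5).** In every dimension $d\ge2$, $\Theta(\alpha^{-1})$ points are necessary and sufficient. In high dimension we determine the number within a factor of two.
- **Impossibility for all activations (Theorem 5.7).** Points on concentric circles defeat every single-layer network, under interval analysis and under the optimal single-neuron relaxation.
- **Matching possibility (Theorem 5.3).** Up to logarithms, no smaller planar dataset does so.

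| Activation | Analysis | Dimension | Smallest unprovable dataset |
|---|---|---|---|
| ReLU | interval | any $d\ge2$ | $\Theta(\alpha^{-1})$ |
| sigmoid, or unrestricted | interval | $2$ | $\tilde\Theta(\alpha^{-4})$ |
| ReLU, or unrestricted | convex | $2$ | $\tilde\Theta(\alpha^{-8})$ |

## 2 Problem Motivation

Certified training searches for a network on which a fixed incomplete verifier succeeds. The convex relaxation barrier of [SYZ+19] concerns the precision of such verifiers on a given network. It does not exclude that another network solves the same task provably.

Results that apply to all networks mostly concern perfect precision. The main theorem of [MBV21] shows that no ReLU network is interval-provable on three alternating points for all $\alpha<1$ at once. In [BMMV24] it is shown that no ReLU network computing $\max(x,y)$ is analysed exactly by the triangle relaxation. Multi-neuron relaxations restore exactness for suitably chosen networks [MZV26].

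Classification at a small radius tolerates a large loss of precision, so these results do not limit it. The closest earlier result we know is the single-layer theorem quoted above. The discussion in [MBV21] suggests that its theorems carry over to bounded monotone activations. This is not so for the single-layer theorem: for $\alpha<1$, one steep clipped ReLU in each gap fits any dataset on the line, with exact interval bounds. Our results identify what replaces that statement in the plane.

We use several existing ideas. The network in Theorem 4.2 is built by cutting off points with half-spaces, as in [Man68, MGR90]. Lemma 4.3 can also be deduced from the partition theorem of Akopyan and Karasev [AK12, Corollary 3.3], although we prove it directly. Section 5 adapts the Fourier and random-colouring methods of half-plane discrepancy [Bec83, Ale90, Mat99]. Here the discrepancy must be compared with the mass near each individual line, including lines at the edge of the dataset.

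## 3 Background

### 3.1 General Notation

Throughout, $0<\alpha<1$. We write $B_\alpha(x)$ for the closed $\ell_\infty$-ball and $|\cdot|$ for the Euclidean norm. Unit vectors are Euclidean. The Hausdorff distance $d_H$ is taken in $\ell_\infty$. We put $T_1(u)=\mathbf 1[u>0]$ and $T_2(u)=\max(u,0)$.

**Definition 3.1.** A *dataset* consists of points $x_1,\dots,x_n\in\mathbb R^d$ with $\|x_i-x_j\|_\infty\ge2$ for $i\ne j$, and labels $l_i\in\{-1,1\}$.

### 3.2 Networks and Their Certification

**Definition 3.2.** A *single-layer network* is a finite expression
$$f(x)=c+\sum_k g_k(w_k\cdot x),$$
with unit vectors $w_k$ and continuous functions $g_k:\mathbb R\to\mathbb R$. It is a *$\sigma$-network* if each $g_k$ has the form $M_k\sigma(a_ku+b_k)$. A *sigmoid* is any continuous, monotone, bounded, non-constant $\sigma$.

On $B_\alpha(x)$, the value $w\cdot z$ ranges over the interval with centre $w\cdot x$ and radius $\alpha\|w\|_1$. For a unit vector this radius lies in $[\alpha,\alpha\sqrt d]$.

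For a function $g$ on a compact interval $I$, let $E_1[g,I]$ be the largest constant function below $g$. Let $E_2[g,I]$ be the largest convex function below $g$.

**Definition 3.3 (Certified Margins).** For $r\in\{1,2\}$ and $z\in B_\alpha(x_i)$, put
$$L_i^rf(z)=l_ic+\sum_kE_r\big[l_ig_k,\;w_k\cdot B_\alpha(x_i)\big](w_k\cdot z),\qquad m_i^r(f)=\min_{z\in B_\alpha(x_i)}L_i^rf(z).$$
The network *$r$-provably classifies* the dataset at radius $\alpha$ if $m_i^r(f)>0$ for all $i$.

The case $r=1$ is interval analysis. The case $r=2$ replaces the graph of each activation over its input interval by the convex hull of that graph. This is the optimal relaxation of [SYZ+19]. For ReLU it is the triangle relaxation, and it is at least as precise as CROWN and DeepPoly. We do not consider relaxations that treat several neurons jointly, or that convexify a neuron over the whole input box.

**Definition 3.4.** Let $N_r^\sigma(d,\alpha)$ be the least size of a dataset in $\mathbb R^d$ that no $\sigma$-network $r$-provably classifies at radius $\alpha$, or $\infty$ if there is no such dataset. Define $N_r^*(d,\alpha)$ in the same way using all single-layer networks. Thus $N_r^\sigma\le N_r^*$.

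## 4 Limits for ReLU Networks under Interval Analysis

We first reduce provability to a geometric property of the dataset.

**Definition 4.1.** The *hull radius* of a dataset $D$ is
$$\rho(D)=\tfrac12\min_{P,Q}d_H(\operatorname{conv}P,\operatorname{conv}Q),$$
where $P$ and $Q$ range over non-empty sets of positive and negative points, respectively. If only one label occurs, $\rho(D)=\infty$.

**Theorem 4.2 (Exact Provable Radius).** Some ReLU network $1$-provably classifies $D$ at radius $\alpha$ if and only if $\alpha<\rho(D)$. In that case $n$ neurons suffice. If $\alpha\ge\rho(D)$, then no $\sigma$-network with convex $\sigma$ does so.

*Proof overview.* A network with a convex activation is a difference of two convex functions, which interval analysis bounds separately. If two hulls are close, each function would have to exceed the other. If no two hulls are close, single neurons can cut off the points one at a time. *(Full proof in Appendix A.)*

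It remains to find how small the hull radius of $n$ points can be.

**Lemma 4.3 (Lower Bound on the Hull Radius).** Every dataset of $n\ge2$ points has $\rho(D)\ge1/(n-1)$.

*Proof.* Fix $P,Q$ whose hulls are at Hausdorff distance $\eta$. For each $x_k\in P\cup Q$, choose probabilities $p_{kj}$, supported on the other set, with $\|x_k-\sum_jp_{kj}x_j\|_\infty\le\eta$. Let $\pi$ be a stationary distribution of this stochastic matrix, and choose $i$ with $\pi_i\ge1/n$.

For $F(x)=\|x-x_i\|_\infty$, stationarity gives
$$0=\sum_k\pi_k\Big(\sum_jp_{kj}F(x_j)-F(x_k)\Big).$$
Each bracket is at least $-\eta$, because $F$ is convex and $1$-Lipschitz. The bracket for $k=i$ is at least $2$, by separation. Hence $2\pi_i\le\eta(1-\pi_i)$, so $\eta\ge2/(n-1)$. ∎

**Lemma 4.4 (Alternating Cycles).** For every even $n\ge4$, there is an $n$-point dataset in $\mathbb R^2$ with $\rho\le\sqrt2\,\pi/n$, and one in $\mathbb R^n$ with $\rho\le2/n$.

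*Proof overview.* Label a closed polygon alternately. If each vertex is close to the midpoint of its neighbours, the two hulls are close. *(Full proof in Appendix A.)*

**Theorem 4.5 (Dimension-Free ReLU Limit).** We have $N_1^{\rm ReLU}(1,\alpha)=\infty$. For every $d\ge2$,
$$\frac1\alpha+1\;\le\;N_1^{\rm ReLU}(d,\alpha)\;\le\;\frac{4.5}\alpha+2.$$
If $d\ge2\lceil1/\alpha\rceil$, the upper bound improves to $2\lceil1/\alpha\rceil$.

*Proof.* By Theorem 4.2, a dataset is unprovable exactly when $\rho\le\alpha$. On the line, the leftmost point of $P\cup Q$ is at distance at least $2$ from the hull of the other set, so $\rho\ge1$. The lower bound follows from Lemma 4.3. The upper bounds follow from Lemma 4.4, after padding with zero coordinates, since $\sqrt2\,\pi<4.5$. ∎

In particular, the one-dimensional example of [MBV21] needs the requirement $f(x_i)=l_i$. In the plane that requirement can be removed, with only a constant factor more points.

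## 5 Limits for All Activations and for Convex Relaxations

With bounded activations, or with the convex relaxation, a neuron can be made to lose precision only on boxes near its threshold. An unprovable dataset must then be nearly balanced on both sides of every hyperplane. We show that this requires many points, and then construct such a dataset.

### 5.1 Small Datasets Are Provable

**Lemma 5.1 (Dual Weights).** Suppose no $\sigma$-network $r$-provably classifies a dataset at radius $\alpha$. Then there are weights $\lambda_i\ge0$, not all zero, and points $z_i\in B_\alpha(x_i)$ such that $\sum_i\lambda_iL_i^rf(z_i)\le0$ for every $\sigma$-network $f$.

*Proof.* The boxes are disjoint, so the functions $L_i^rf$ define one continuous function $Lf$ on their union. Concatenating networks adds these functions, and positive scaling scales them. They therefore form a convex cone. By assumption, this cone misses the open cone of strictly positive functions.

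The Hahn–Banach and Riesz theorems give a non-zero positive measure $\Lambda$ with $\int Lf\,d\Lambda\le0$ for all $f$. Let $\lambda_i$ be its mass on the $i$th box and $z_i$ its barycentre there, with $z_i=x_i$ if the mass is zero. Each $L_i^rf$ is convex, so Jensen's inequality gives the claim. ∎

**Lemma 5.2 (Weighted Discrepancy Bound).** Let $d\ge2$, $r\in\{1,2\}$ and $0<\beta\le1$. Let $z_1,\dots,z_n\in\mathbb R^d$ have mutual Euclidean distance at least $1$, and let $\mu\in\mathbb R^n\setminus\{0\}$. Suppose that for every unit vector $w$ and every $t$,
$$\Big|\sum_i\mu_iT_r(w\cdot z_i-t)\Big|\le\beta^{r-1}\sum_{i:\,|w\cdot z_i-t|\le\beta}|\mu_i|.\tag{1}$$
Then $n^{1-1/d}\ge c_d\beta^{-2r}$, where $c_d>0$ depends only on $d$.

*Proof overview.* Project onto a random direction and smooth. The signed weights retain energy at least $c|\mu|^2$, and the absolute weights have energy at most $Cn^{1-1/d}|\mu|^2$. By (1), the first energy is $O(\beta^{2r})$ times the second. *(Full proof in Appendix B.1.)*

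**Theorem 5.3 (Single-Layer Possibility).** For each $d\ge2$ there is $c_d>0$ such that, for every sigmoid $\sigma$,
$$N_1^\sigma(d,\alpha)\ge c_d\,\alpha^{-2d/(d-1)},\qquad N_2^{\rm ReLU}(d,\alpha)\ge c_d\,\alpha^{-4d/(d-1)}.$$

*Proof overview.* Testing the dual weights on single neurons gives (1) with $\beta=2\alpha\sqrt d$. *(Full proof in Appendix B.1.)*

### 5.2 Impossibility for Rings

**Definition 5.4 (Rings and Cells).** Let $R\ge2$ be an integer. A *ring dataset* has, for each $j=R+1,\dots,2R$, a ring of $4j$ equally spaced and alternately labelled points on the circle of radius $3j$ about the origin.

Let $1/\delta$ be a positive integer, and put $t_k=-6R+k\delta$ for $0\le k\le K=12R/\delta$. The *cells* are $J_k=(t_{k-1},t_k]$, with $t_0$ added to $J_1$. Let $h_k\in[1,R]$ be the number of rings $j$ with $J_k\subseteq[-3j,3j]$. For a unit vector $w$, put
$$n_k(w)=\#\{i:w\cdot x_i\in J_k\},\qquad D_r(w,t)=\sum_il_iT_r(w\cdot x_i-t).$$
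Let $\Gamma_k(w)$ be the maximum of $|D_1(w,t)|$ and $|D_2(w,t)|$ over $t\in\{t_{k-1},t_k\}$.

A ring dataset has at most $8R^2$ points. Their Euclidean distances are at least $3>2\sqrt2$, so Definition 3.1 is satisfied. Consecutive points of a ring are at arc distance $3\pi/2<5$. On each ring, $\sum l_i=0$ and $\sum l_ix_i=0$.

**Lemma 5.5 (Balanced Rings).** There are absolute constants $C_0,C_1$ with the following property. If $\delta^2R\ge C_0\log R$, then some ring dataset satisfies, for every unit $w$ and every $k$,
$$n_k(w)\ge\frac{\delta\sqrt{Rh_k}}{40},\qquad\Gamma_k(w)\le C_1\sqrt{h_k\log R}.$$

*Proof overview.* Rotate the rings independently at random, then flip the labels of each ring at random. Both bounds scale as $\sqrt{h_k}$, so their ratio is the same at the edge of the dataset as at its centre. *(Full proof in Appendix B.2.)*

**Lemma 5.6 (Local Cancellation).** Fix a ring dataset, a unit vector $w$ and $r\in\{1,2\}$. Put $u_i=w\cdot x_i$. Suppose that $n_k(w)\ge1$ and $\Gamma_k(w)\le\delta^{r-1}n_k(w)/24$ for all $k$. Then there are probability measures $\nu_i$ on $[u_i-2\delta,u_i+2\delta]$ with
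$$\sum_il_i\nu_i=0.$$
If $r=2$, each $\nu_i$ has mean $u_i$.

*Proof overview.* The points of each cell are spread so as to pass the accumulated imbalance to the next cell. The resulting sum telescopes. *(Full proof in Appendix B.2.)*

**Theorem 5.7 (Impossibility for All Activations).** There is an absolute constant $C$ with the following property. For $d\ge2$, $r\in\{1,2\}$ and $\alpha\le1/2$, there is a dataset in $\mathbb R^d$ of at most $C\alpha^{-4r}\log^2(1/\alpha)$ points on which every single-layer network satisfies
$$\sum_im_i^r(f)\le0.$$

*Proof.* First let $d=2$. Take $\delta=1/\lceil2/\alpha\rceil$ and $R=\lceil C_2\delta^{-2r}\log(1/\delta)\rceil$. If the absolute constant $C_2$ is large enough, then
$$\delta^{2r}R\ge\max\{C_0,(960C_1)^2\}\log R.$$
The dataset of Lemma 5.5 then satisfies the hypothesis of Lemma 5.6 in every direction. Its size is at most $8R^2$, which is within the stated bound.

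Consider a neuron $g(w\cdot x)$, and take the measures $\nu_i$ for its direction. Since $2\delta\le\alpha$, the measure $\nu_i$ is supported in $I_i=w\cdot B_\alpha(x_i)$. Therefore
$$\sum_iE_r[l_ig,I_i](w\cdot x_i)\le\sum_i\int l_ig\,d\nu_i=0.$$
For $r=1$ the inequality compares a minimum with an average. For $r=2$ it is Jensen's inequality. Summing over the neurons and using $\sum_il_i=0$ gives
$$\sum_im_i^r(f)\le\sum_iL_i^rf(x_i)\le0.$$

For $d>2$, place the dataset in the first two coordinates, and let $w'$ be the planar part of $w$. If $w'\ne0$, scale the measures for $w'/|w'|$ by $|w'|$. They are supported in $I_i$ because $|w'|\le\|w\|_1$. If $w'=0$, let every $\nu_i$ be the point mass at $0$. ∎

### 5.3 Implications

Theorems 5.3 and 5.7 match in the plane.

**Corollary 5.8 (Planar Limits).** There are absolute constants $c,C>0$ such that, for $\alpha\le1/2$ and every sigmoid $\sigma$,
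$$c\,\alpha^{-4}\le N_1^\sigma(2,\alpha)\le N_1^*(2,\alpha)\le C\alpha^{-4}\log^2(1/\alpha),$$
$$c\,\alpha^{-8}\le N_2^{\rm ReLU}(2,\alpha)\le N_2^*(2,\alpha)\le C\alpha^{-8}\log^2(1/\alpha).$$

The ring datasets also leave certified training with nothing to gain.

**Corollary 5.9 (The Zero Network Is Optimal).** Let $\ell$ be a convex non-increasing loss, such as the hinge or logistic loss. On the dataset of Theorem 5.7, the zero network minimises the certified loss $\frac1n\sum_i\ell(m_i^r(f))$ among all single-layer networks.

*Proof.* By Jensen's inequality, the certified loss is at least $\ell\big(\frac1n\sum_im_i^r(f)\big)\ge\ell(0)$. ∎

## 6 Discussion and Future Work

Three gaps remain. The high-dimensional bounds of Theorem 4.5 differ by a factor of about two. We do not know whether the logarithms in Corollary 5.8 are needed. For $d\ge3$, we only place the exponent of $N_r^*$ between $2rd/(d-1)$ and $4r$.

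Our impossibility results also hold when exact outputs are required. Our possibility results control only signs. The networks they provide may have large weights, and Theorem 5.3 is not constructive.

## 7 Conclusion

The single-layer limit of [MBV21] extends to sign-only classification, to every activation and to the optimal single-neuron relaxation, once the data may lie in the plane. For ReLU networks under interval analysis, the order $\alpha^{-1}$ is optimal for sign-only classification in every dimension $d\ge2$. In the plane, the other two extensions require about $\alpha^{-4}$ and $\alpha^{-8}$ points, and rings attain both orders up to logarithms.

## Appendix A. Extended Proofs for ReLU Networks

**Proof of Theorem 4.2.**

*Case $\alpha\ge\rho(D)$.* Choose $P,Q$ whose hulls are within Hausdorff distance $2\alpha$. Suppose a $\sigma$-network $f$ with convex $\sigma$ $1$-provably classifies $D$. Group its neurons by the sign of $M_k$ to write $f=F-G$, with $F$ and $G$ convex. A sum of minima is at most the minimum of the sum, so positive margins imply
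$$\min_{B_\alpha(x)}F>\max_{B_\alpha(x)}G\quad(x\in P),\qquad\min_{B_\alpha(y)}G>\max_{B_\alpha(y)}F\quad(y\in Q).$$
Put $a=\max_{x\in P}\min_{B_\alpha(x)}F$ and $b=\max_{y\in Q}\min_{B_\alpha(y)}G$.

Every $x\in P$ can be written as $x=\sum_{y\in Q}p_yy+2v$, where $p$ is a probability vector and $\|v\|_\infty\le\alpha$. Then
$$\min_{B_\alpha(x)}F\le F(x-v)=F\Big(\sum_yp_y(y+v)\Big)\le\max_{y\in Q}F(y+v)<b.$$
Hence $a<b$. Exchanging the two labels gives $b<a$, a contradiction.

*Case $\alpha<\rho(D)$.* We use induction on $n$. If only one label occurs, a constant network works.

Otherwise, the hulls of the two full classes are at Hausdorff distance greater than $2\alpha$. Distance to a convex set is a convex function. So some data point $x_i$ is at distance greater than $2\alpha$ from the hull $H$ of the opposite class. The compact convex sets $B_\alpha(x_i)$ and $H+B_\alpha(0)$ are then disjoint. Choose an affine function $A$ that is positive on the first and negative on the second.

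Deleting $x_i$ cannot decrease $\rho$. By induction, a network with at most $n-1$ neurons provably classifies the other points. Add to it the neuron $l_iM\operatorname{ReLU}(A(x))$ with $M>0$. The margins of the opposite class do not change, and those of the same class do not decrease. The margin at $x_i$ increases by $M\min_{B_\alpha(x_i)}A$, so it is positive for large $M$. ∎

**Proof of Lemma 4.4.** Let $(x_k)_{k\in\mathbb Z/n}$ be labelled by $(-1)^k$. If every $x_k$ is within $\eta$ of $(x_{k-1}+x_{k+1})/2$ in $\ell_\infty$, then $\rho\le\eta/2$.

*In $\mathbb R^2$.* Take a regular $n$-gon with Euclidean side length $2\sqrt2$. Its vertices are at $\ell_\infty$-distance at least $2$, and we may take $\eta=2\sqrt2\sin(\pi/n)\le2\sqrt2\,\pi/n$.

*In $\mathbb R^n$.* Put $s(k)=2-\frac8n\operatorname{dist}(k,n\mathbb Z)$. Its sum over a period is zero, so there is an $n$-periodic $\phi$ with $\phi(k+1)-\phi(k)=s(k)$. Define
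$$x_k=(\phi(k+1),\dots,\phi(k+n)).$$
Consecutive values of $s$ differ by $8/n$, so we may take $\eta=4/n$.

To check separation, let $1\le a\le n/2$. The coordinates of $x_{k+a}-x_k$ run through all sums of $a$ consecutive values of $s$. One of these sums uses the indices $-\lfloor(a-1)/2\rfloor,\dots,\lfloor a/2\rfloor$. These indices have absolute value at most $n/4$, so all terms are non-negative. One term is $s(0)=2$. ∎

## Appendix B. Extended Proofs for All Activations

### B.1 Proofs for Possibility

**Proof of Lemma 5.2.** In this proof, the positive constants $c,C$ depend only on $d$.

Let $\psi(u)=(1+|u|)e^{-|u|}$. This function is $C^2$, satisfies $|\psi'|,|\psi''|\le\psi$, and has Fourier transform $\hat\psi(s)=4/(1+s^2)^2$. The derivative bound gives $\psi(u+v)\le e\psi(u)$ for $|v|\le1$. Define
$$F_w(s)=\sum_i\mu_i\psi(w\cdot z_i-s),\qquad G_w(s)=\sum_i|\mu_i|\psi(w\cdot z_i-s).$$
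For $r=1,2$ we have $\psi(u-s)=\int T_r(u-t)\psi^{(r)}(t-s)\,dt$. Hence (1) gives
$$|F_w(s)|\le\beta^{r-1}\sum_i|\mu_i|\int_{|t-w\cdot z_i|\le\beta}\psi(t-s)\,dt\le2e\beta^rG_w(s).\tag{2}$$
From now on, $w$ is uniformly distributed on the unit sphere.

*Upper bound for $G$.* Expanding the square,
$$\mathbb E\int G_w^2=\sum_{i,j}|\mu_i||\mu_j|\;\mathbb E\,(\psi*\psi)\big(w\cdot(z_i-z_j)\big).$$
We have $(\psi*\psi)(u)\le Ce^{-|u|/2}$. Since $d\ge2$, we also have $\Pr(|w\cdot v|\le\tau)\le C\tau/|v|$ for $v\ne0$. So each expectation on the right is at most $C/(1+|z_i-z_j|)$.

By comparing volumes, the $k$th nearest neighbour of $z_i$ is at distance at least $k^{1/d}/3$. Thus $\sum_j(1+|z_i-z_j|)^{-1}\le Cn^{1-1/d}$. Using $2|\mu_i||\mu_j|\le\mu_i^2+\mu_j^2$, we obtain
$$\mathbb E\int G_w^2\le Cn^{1-1/d}|\mu|^2.\tag{3}$$

*Lower bound for $F$.* Put $\hat\mu(\xi)=\sum_j\mu_je^{-\mathrm i\xi\cdot z_j}$. Plancherel's theorem and polar coordinates give
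$$\mathbb E\int F_w^2=c\int_{\mathbb R^d}|\hat\mu(\xi)|^2\,\hat\psi(|\xi|)^2\,|\xi|^{1-d}\,d\xi.$$
Fix a non-zero smooth function $\varphi$ supported in the open Euclidean ball of radius $1/2$. Its Fourier transform is bounded and decays faster than every power, so $|\hat\varphi(\xi)|^2\le C\hat\psi(|\xi|)^2|\xi|^{1-d}$. The translates $\varphi(\cdot-z_i)$ have disjoint supports. Applying Plancherel's theorem again,
$$\mathbb E\int F_w^2\ge c\,\Big\|\sum_i\mu_i\varphi(\cdot-z_i)\Big\|_{L^2}^2=c\,\|\varphi\|_{L^2}^2\,|\mu|^2.\tag{4}$$
Together, (2), (3) and (4) give $c\le C\beta^{2r}n^{1-1/d}$. ∎

**Proof of Theorem 5.3.** Put $\beta=2\alpha\sqrt d$. If $\beta>1$, the bounds hold once $c_d$ is small enough, so assume $\beta\le1$.

Take an unprovable dataset of $n$ points. Let $\lambda_i,z_i$ be given by Lemma 5.1, and put $\mu_i=l_i\lambda_i$. The $z_i$ have mutual distance at least $2-2\alpha\ge1$.

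Fix $w$ and $t$. Call $i$ *cut* if $t\in w\cdot B_\alpha(x_i)$. This interval has length at most $\beta$, so every cut index satisfies $|w\cdot z_i-t|\le\beta$.

*Case $r=1$.* By adjusting the output weight and bias, we may assume that $\sigma$ increases from $0$ to $1$. Take $f(x)=\pm\sigma(a(w\cdot x-t))$ and let $a\to\infty$. If $i$ is not cut, then $L_i^1f(z_i)\to\pm l_iT_1(w\cdot z_i-t)$. If $i$ is cut, then $L_i^1f(z_i)\ge\pm l_iT_1(w\cdot z_i-t)-1$ for every $a$.

*Case $r=2$.* Take $f(x)=\pm\operatorname{ReLU}(w\cdot x-t)$. If $i$ is not cut, $f$ is affine on the box, so $L_i^2f(z_i)=l_if(z_i)$. If $i$ is cut, then
$$L_i^2f(z_i)\ge\min_{B_\alpha(x_i)}l_if\ge l_if(z_i)-\beta.$$

In each case, the inequality $\sum_i\lambda_iL_i^rf(z_i)\le0$ for both signs gives (1). Lemma 5.2 then yields $n\ge c_d\,\alpha^{-2rd/(d-1)}$, after adjusting $c_d$. ∎

### B.2 Proofs for Rings

**Proof of Lemma 5.5.** We take $C_0$ large. In particular, $R$ is large and $1/\delta\le\sqrt R$.

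*Step 1: positions.* Rotate the rings independently and uniformly. Fix a unit vector $w$ and a cell $J_k$, and write $h=h_k$. Since $0$ is a cell endpoint, we may assume by symmetry that $a=t_{k-1}\ge0$.

We claim that $6R-a\le6h$. This is clear if $h=R$. If $h<R$, the ring $2R-h$ is not counted by $h_k$. Its radius is a cell endpoint, so $3(2R-h)\le a$, which gives the claim.

Let $J'$ be the open middle half of $J_k$. On a counted circle of radius $q\in[3R,6R]$, an arc that projects bijectively onto $J'$ has length
$$\int_{J'}\frac{q\,dt}{\sqrt{q^2-t^2}}\ge\frac\delta2\sqrt{\frac q{2(q-a)}}\ge\frac\delta4\sqrt{\frac Rh}.$$
This exceeds $p=\frac\delta{20}\sqrt{R/h}$ times the spacing of the points. There are two cases.

- If $p\ge1$, each of the $h$ arcs contains at least $\lfloor p\rfloor\ge p/2$ points.
- If $p<1$, each arc contains a point with probability at least $p$, independently. Moreover $hp>hp^2=\delta^2R/400$. By the Chernoff bound, at least $hp/2$ arcs contain a point, except with probability at most $e^{-hp/8}\le e^{-\delta^2R/3200}$.

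In both cases, outside the exceptional event, at least $hp/2=\delta\sqrt{Rh}/40$ points project into $J'$.

Apply this to all cells and all directions in a $\delta/(24R)$-net of the unit circle. There are $O(R^2/\delta^2)=O(R^3)$ such pairs, so for large $C_0$ some choice of rotations works for all of them. Replacing an arbitrary direction by its nearest net direction moves each projection by at most $\delta/4$. The bound on $n_k(w)$ therefore holds for every $w$. Fix these rotations.

*Step 2: the contribution of one ring.* Suppose the circle misses the line $w\cdot x=t$. Then the ring contributes zero to both $D_1$ and $D_2$, because $\sum l_i=0$ and $\sum l_ix_i=0$ on it.

In general, the contribution to $D_1$ is an alternating sum over an arc, so it has absolute value at most $1$.

For $D_2$, let $u_i$, $i\in\mathbb Z/4j$, be the projections of ring $j$ in cyclic order. Put $a_i=T_2(u_i-t)$ and $\Delta a_i=a_{i-1}-2a_i+a_{i+1}$. If $u_i>t$ then $\Delta a_i\ge\Delta u_i$, and otherwise $\Delta a_i\ge0$. Also $|\Delta u_i|\le3j\,(2\pi/4j)^2$. Since $\sum_i\Delta a_i=0$, it follows that
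$$\sum_i|\Delta a_i|\le2\cdot4j\cdot3j\,(2\pi/4j)^2=6\pi^2.$$
Consequently
$$\Big|\sum_i(-1)^ia_i\Big|=\frac14\Big|\sum_i(-1)^i\Delta a_i\Big|<15.$$

*Step 3: labels.* Multiply the labels of each ring by an independent uniform sign. If $t$ is an endpoint of $J_k$, the line $w\cdot x=t$ meets at most $h_k+1\le2h_k$ circles. By Step 2 and Hoeffding's inequality, for fixed $w,t,r$ and any $A>0$,
$$\Pr\Big(|D_r(w,t)|>A\sqrt{h_k\log R}\Big)\le2R^{-A^2/900}.$$

There are $O(R^2)$ cells. For each endpoint $t$, the set $\{i:w\cdot x_i>t\}$ takes $O(R^2)$ values as $w$ rotates, and this set determines $D_1(w,t)$. For $D_2$, use a $1/(48R^3)$-net of directions. Moving to the nearest net direction changes $D_2$ by at most $8R^2\cdot6R/(48R^3)=1$.

A union bound over these $O(R^5)$ events succeeds for a large absolute constant $A$. The lemma follows with $C_1=A+1$. ∎

**Proof of Lemma 5.6.** Write $\langle y\rangle$ for the unit mass at $y$, and omit $w$ from the notation. For $0\le k\le K$, define
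$$S_k=\sum l_i,\qquad V_k=\sum l_i(u_i-t_k),$$
where both sums run over the points in cells with index greater than $k$. For $k\ge1$, these equal $D_1(w,t_k)$ and $D_2(w,t_k)$. Both vanish for $k=K$. They also vanish for $k=0$, because every ring is balanced. Thus $S_{k-1},S_k,V_{k-1},V_k$ all have absolute value at most $\Gamma_k$.

*Case $r=1$.* For $u_i\in J_k$, put
$$\nu_i=\frac{\langle t_{k-1}\rangle+\langle t_k\rangle}2+l_i\,\frac{S_{k-1}+S_k}{2n_k}\,\big(\langle t_{k-1}\rangle-\langle t_k\rangle\big).$$
This is a probability measure because $\Gamma_k\le n_k/2$. The labels in $J_k$ sum to $S_{k-1}-S_k$, so
$$\sum_{u_i\in J_k}l_i\nu_i=S_{k-1}\langle t_{k-1}\rangle-S_k\langle t_k\rangle.$$
The sum over $k$ telescopes to zero.

*Case $r=2$.* Put $y_k=-6R+(k-\frac12)\delta$ for $0\le k\le K+1$, so that $y_k$ is the centre of $J_k$ for $1\le k\le K$. Define
$$\tau_k=\Big(\frac{S_k}2-\frac{V_k}\delta\Big)\langle y_k\rangle+\Big(\frac{S_k}2+\frac{V_k}\delta\Big)\langle y_{k+1}\rangle.$$
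This signed measure has mass $S_k$ and first moment $V_k$ about $t_k$. Hence $\tau_0=\tau_K=0$, and $\tau_{k-1}-\tau_k$ has the same mass and first moment as $\sum_{u_i\in J_k}l_i\langle u_i\rangle$.

For $u_i\in J_k$, let $v_i=(u_i-y_k)/(2\delta)\in[-\frac14,\frac14]$ and
$$b_i=(\tfrac13-v_i)\langle y_{k-1}\rangle+\tfrac13\langle y_k\rangle+(\tfrac13+v_i)\langle y_{k+1}\rangle.$$
This is a probability measure with mean $u_i$. Its two outer masses are at least $1/12$.

The measure
$$\eta_k=\tau_{k-1}-\tau_k-\sum_{u_i\in J_k}l_ib_i$$
is supported on $y_{k-1},y_k,y_{k+1}$, and it has zero mass and zero first moment. Its masses are therefore proportional to $(1,-2,1)$. The middle one has absolute value
$$\Big|\frac{S_{k-1}-S_k}6+\frac{V_{k-1}+V_k}\delta\Big|\le\frac{4\Gamma_k}\delta\le\frac{n_k}6,$$
so the outer ones have absolute value at most $n_k/12$.

It follows that $\nu_i=b_i+l_i\eta_k/n_k$ is a probability measure with mean $u_i$, supported within $3\delta/2$ of $u_i$. Finally,
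$$\sum_{u_i\in J_k}l_i\nu_i=\tau_{k-1}-\tau_k,$$
and the sum over $k$ telescopes to zero. ∎
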